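# A Sharp Sixth-Root Law for Input-Dependent Randomized Smoothing via Isotropic Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bergstrom, Sager, and Anderson certify Gaussian randomized smoothing (RS) whose standard deviation is a $K$-Lipschitz function $\sigma$ of the input. For scores bounded away from $0$ and $1$, their radius decays like $(K\sqrt d)^{-1}$ in dimension $d$. Their scheme is one Euler step of the diffusion $dX_t=\sigma(X_t)\,dB_t$. We determine how far the certificate improves when the same $\sigma$ is evaluated along the whole noise path. Assuming in addition that $\sigma$ is bounded above, with fixed ratio $\sigma_{\max}/\sigma_{\min}$, we show that the loss $K\sqrt d$ is replaced by its cube root. The certified radius is then of order $d^{-1/6}$. Without any continuity assumption on $\sigma$, it is still of order $d^{-1/4}$. For large $d$, explicit examples match both radii up to absolute constants. We also show that the worst-case radius falls back to $O(\sqrt{\log d/d})$ if only $o(\sqrt{d/\log d})$ Euler steps are used, or if the scalar variance is replaced by a diagonal one. The results are theoretical, and the diffusion is far more expensive to sample than one Gaussian.

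## 1 Introduction

Small, deliberately chosen input perturbations can change the prediction of a neural network [1]. Randomized smoothing (RS) defends against them by averaging a base classifier $g$ over Gaussian noise [2, 3]. Its certificate follows from one fact: if $\overline g_i$ is a smoothed score and $\Phi$ is the standard normal distribution function, then $\Phi^{-1}\circ\overline g_i$ is Lipschitz [4].

A single noise level rarely suits all inputs. Bergstrom, Sager, and Anderson [5] therefore let a Lipschitz network $\sigma(x)$ choose it, and they prove that this *strong Lipschitz property* survives. Their constant, however, grows like $\mathrm{Lip}(\sigma)\sqrt d$. The reason is that the length of a Gaussian vector reveals its standard deviation to relative precision $d^{-1/2}$.

The scheme of [5] consults the network once and then adds all of the noise. One can instead add the noise in small zero-mean isotropic increments and consult the network before each. We ask how much of the factor $\sqrt d$ survives in the continuous limit. The answer is exactly $d^{1/6}$.

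### 1.1 Related Works

Early input-dependent methods obtain soundness by storing previously certified regions [6]. Súkeník et al. [7] show that worst-case Gaussian certificates allow the standard deviation to vary by only a relative amount $O(d^{-1/2})$ over the certified ball. Their certificate and that of [5] are the closest earlier results.

Dimension-free guarantees are available in other models. Sun et al. [8] require $\sigma$ to be constant on the certified ball. Lyu et al. [9] adapt only after a first step of input-independent noise. We study schemes in which $\sigma$ varies on the ball and sets the level of every increment, including the first. Stochastic differential equations have also been used as empirical defenses [10].

For diffusions with Lipschitz multiplicative noise, Röckner and Wang [11] and Wang [12, Theorem 1.1] prove Harnack-type inequalities in terms of the Hilbert–Schmidt Lipschitz constant of the coefficient. For $\sigma(x)I_d$ this constant is $\mathrm{Lip}(\sigma)\sqrt d$, and the gradient bound that follows from [12, Theorem 1.1] has that order. Theorem 3.1 of [12], as printed, states a constant without $d$ for scalar coefficients. Its coupling estimate omits a radial Itô term proportional to $d-1$, and our Theorem 4 shows that a power of $d$ is necessary. Curvature bounds under time change [13] involve second derivatives of $\sigma$. We know of no earlier result with the exponent $1/6$.

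Our proofs borrow several ideas. The monotone quantity in Lemma 1 was suggested by letting $p\to\infty$ in a two-function version of the complex-time $L^p$ heat-flow method of Bakry [14] and Carbonaro and Dragičević [15]. We combine it with Nash's kernel bound [16] and Aronson's Gaussian weight [17]. Adding shifts on the $\Phi^{-1}$ scale is familiar from Gaussian differential privacy [18].

### 1.2 Contributions

Assume that $\sigma$ is scalar with values in $[\sigma_{\min},\sigma_{\max}]$ and that the base scores lie in $[p_{\min},1-p_{\min}]$. Orders in $d$ are stated with these parameters fixed.

1. We prove the strong Lipschitz property for diffusion smoothing, with an explicit constant of order $1+(\mathrm{Lip}(\sigma)\sqrt d)^{1/3}$ (Theorem 2). For constant $\sigma$ it equals the constant of standard RS.
2. We certify radii of order $d^{-1/6}$ for Lipschitz $\sigma$ and $d^{-1/4}$ for measurable $\sigma$ (Theorem 3). For large $d$, no certificate for this model can improve either by more than a constant factor in the worst case (Theorem 4).
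3. We show that the gain disappears, up to a factor $\sqrt{\log d}$, with $o(\sqrt{d/\log d})$ Euler steps or with diagonal covariances (Theorem 5).

All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm and $\phi=\Phi'$ for the standard normal density. The process $W$ is a standard Brownian motion in $\mathbb R^d$ started at $0$. The oscillation of $\sigma$ at scale $r$ is
$$\omega_\sigma(r)=\sup_{|y-y'|\le r}|\sigma(y)-\sigma(y')|.$$
The operators $\nabla$ and $\Delta$ act on the space variable. Logarithms are natural.

### 2.2 Problem Statement

Let $g\colon\mathbb R^d\to[0,1]^n$ be the base scores. A smoothed classifier predicts the class with the largest expected score under the noise. Our point of departure is the following result.

**Theorem 1** (Bergstrom et al. [5, Theorem 2]). *Let $\sigma\ge\sigma_{\min}>0$ be differentiable and Lipschitz, and let $g_i$ take values in $[p_{\min},1-p_{\min}]$. Put*
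$$R(p)=\frac{q_p\,f_{\chi^2_d}(q_p)}{\phi(\Phi^{-1}(p))},$$
*where $q_p$ is the $(1-p)$-quantile and $f_{\chi^2_d}$ the density of $\chi_d^2$. If $R$ is decreasing on $[p_{\min},1-p_{\min}]$, then $x\mapsto\Phi^{-1}(\mathbb E\,g_i(x+\sigma(x)W_1))$ is Lipschitz with constant*
$$L_{\rm one}=\frac{1+2\,\mathrm{Lip}(\sigma)R(p_{\min})}{\sigma_{\min}}.$$

The local central limit theorem gives $R(p)\sim\sqrt{d/2}$ for fixed $p$.

Splitting the noise into $N$ increments gives the chain
$$Y_0=x,\qquad Y_{k+1}=Y_k+\sigma(Y_k)\big(W_{(k+1)/N}-W_{k/N}\big),\tag{1}$$
with smoothed scores $\mathbb E\,g(Y_N)$. Theorem 1 concerns $N=1$. For Lipschitz $\sigma$, the chain converges as $N\to\infty$ to the solution of $dX_t=\sigma(X_t)\,dB_t$, where $B$ is a Brownian motion.

We define this diffusion by a time change, which also makes sense for discontinuous $\sigma$. With $a=\sigma^{-2}$, let
$$A_s=\int_0^s a(x+W_v)\,dv,\qquad T_t=\inf\{s:A_s=t\},\qquad X^x_t=x+W_{T_t}.\tag{2}$$
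*Diffusion smoothing* uses the scores
$$\overline g(x)=\mathbb E\,g(X_1^x).\tag{3}$$
When $\sigma_{\min}\le\sigma\le\sigma_{\max}$, the stopping time $T_1$ lies in $[\sigma_{\min}^2,\sigma_{\max}^2]$, so the noise $X_1^x-x$ has mean zero. For constant $\sigma$, (3) is standard RS. Our goal is to find the worst-case robustness of (3) as a function of $d$.

## 3 Theoretical Analysis and Certified Radius of Diffusion Smoothing

We work under the following assumption.

**Assumption 1.** The maps $\sigma\colon\mathbb R^d\to[\sigma_{\min},\sigma_{\max}]$ and $g\colon\mathbb R^d\to[p_{\min},1-p_{\min}]^n$ are Borel, with $\sigma_{\min}>0$ and $p_{\min}\in(0,1/2)$. We write
$$\kappa=\frac{\sigma_{\max}}{\sigma_{\min}},\qquad D=(d+4)\log(3\kappa)+2\log\frac1{p_{\min}}.$$

The bounds $\sigma_{\min}$ and $p_{\min}$ are enforced as in [5, Remark 2]. The upper bound $\sigma_{\max}$ is new. It can be enforced by clamping the network's output, and it enters only through a logarithm.

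Fix a class $i$ and put
$$U(x,t)=\mathbb E\,g_i(X_t^x),\qquad \ell=\log U.$$
Call $(\sigma,g)$ *regular* if Assumption 1 holds and both maps are smooth and periodic in every coordinate, with a common period. In that case $U$ is smooth on $\mathbb R^d\times[0,\infty)$, periodic in $x$, and solves $2a\,\partial_tU=\Delta U$. The next three lemmas treat regular pairs. Their constants involve no derivative of $\sigma$, so regularity can be removed afterwards.

**Lemma 1.** *Let $(\sigma,g)$ be regular with $\sigma_{\max}=1$, and let $H=2\ell-\tfrac12t^2\partial_t^2\ell$. Then*
$$t\mapsto\int_{\mathbb R^d}\exp\Big(H(y,t)-\frac{|y|^2}{2(3-t)}\Big)\,a(y)\,dy$$
*is nonincreasing on $[0,1]$.*

The second time derivative appears in an exponent here. We can therefore pass to a pointwise bound at a cost exponential in $d$, and lose only $O(d)$ after taking logarithms.

**Lemma 2.** *For regular $(\sigma,g)$, it holds that $t^2\partial_t^2\ell(x,t)\ge-8D$ for all $x$ and all $t>0$.*

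A nonpositive function whose second derivative is bounded below cannot have a large slope near its upper bound. This gives the estimate that we need.

**Lemma 3.** *For regular $(\sigma,g)$, it holds that $|t\,\partial_t\Phi^{-1}(U(x,t))|\le9\sqrt D$ for all $x$ and all $t>0$.*

Thus, however irregular $\sigma$ is, the endpoint of the diffusion reveals the running time only to relative precision $D^{-1/2}$.

The exponent can now be anticipated. Two Brownian paths started at distance $r$ can be merged within time $\tau$ at a cost of $r/\sqrt\tau$ on the $\Phi^{-1}$ scale. Meanwhile their clocks (2) drift apart by about $\mathrm{Lip}(\sigma)\,r\tau$. By Lemma 3, this drift costs about $\mathrm{Lip}(\sigma)\,r\tau\sqrt D$. Balancing the two costs produces a cube root.

**Theorem 2.** *Let Assumption 1 hold. For $x,x'\in\mathbb R^d$, put*
$$\rho=\frac{|x-x'|}{\sigma_{\min}},\qquad\varepsilon=\min\Big\{\frac{\omega_\sigma(|x-x'|)}{\sigma_{\min}},\ \frac12\Big\}.$$
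*Then, for every class $i$,*
$$\big|\Phi^{-1}(\overline g_i(x))-\Phi^{-1}(\overline g_i(x'))\big|\le\rho+5\big(\sqrt D\,\varepsilon\rho^2\big)^{1/3}.\tag{4}$$
*In particular, if $\sigma$ is Lipschitz, then $\Phi^{-1}\circ\overline g_i$ is $L$-Lipschitz with*
$$L=\frac1{\sigma_{\min}}\Big(1+5\big(\mathrm{Lip}(\sigma)\sqrt D\big)^{1/3}\Big).\tag{5}$$

*Remark 1.* Applying (5) to $\frac12+f/(4\|f\|_\infty)$ with $p_{\min}=1/4$ shows that $x\mapsto\mathbb Ef(X^x_1)$ is $2L\|f\|_\infty$-Lipschitz for every bounded Borel $f$. For fixed $\sigma_{\min}$, $\sigma_{\max}$, and $\mathrm{Lip}(\sigma)$, this is a gradient estimate of order $d^{1/6}$ for the equation $\partial_tU=\frac12\sigma^2\Delta U$.

Theorem 2 yields two certificates.

**Theorem 3.** *Let Assumption 1 hold. Let $y$ and $y'$ be the top and runner-up classes of $\overline g(x)$, and put*
$$z=\tfrac12\big(\Phi^{-1}(\overline g_y(x))-\Phi^{-1}(\overline g_{y'}(x))\big).$$
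*Diffusion smoothing predicts $y$ at $x+\delta$ in each of the following cases:*

*(a) $\sigma$ is Lipschitz and $|\delta|<z/L$, with $L$ as in (5);*

*(b) $|\delta|<\sigma_{\min}\,z^{3/2}/(10D^{1/4})$.*

Part (b) needs no weight normalization and allows discontinuous $\sigma$. It nevertheless decays more slowly in $d$ than the one-step certificate does for Lipschitz $\sigma$.

*Remark 2.* The scores (3) can be estimated with controlled bias. Suppose that $\sigma$ is $K$-Lipschitz and $g_i$ is $G$-Lipschitz. In the clock (2), replace $W_v$ by $W_{h\lfloor v/h\rfloor}$, and let $T^h$ be the time at which this clock reaches $1$. Sampling $W_{T^h}$ takes at most $1+\sigma_{\max}^2/h$ evaluations of $\sigma$.

Since $a$ is $2K\sigma_{\min}^{-3}$-Lipschitz and both clocks have slope at least $\sigma_{\max}^{-2}$,
$$\mathbb E|T^h-T_1|\le2K\kappa^3\sigma_{\max}\sqrt{dh}.$$
Moreover $\mathbb E|W_{T^h}-W_{T_1}|^2=d\,\mathbb E|T^h-T_1|$. The bias is therefore at most $G(2K\kappa^3\sigma_{\max}d\sqrt{dh})^{1/2}$, and widening the Monte Carlo confidence intervals by this amount certifies (3). The resulting cost is polynomial, but too large to be practical.

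## 4 Lower Bounds and Numerical Comparison

In this section $p_{\min}\le1/10$, and we normalize $\sigma_{\min}=1$ and $\sigma_{\max}=2$.

Say that a smoothing scheme *flips within distance $r$* if there are points with $|x-x'|\le r$ and a two-class $g$ as in Assumption 1, with $g_1+g_2=1$, such that class 1 has smoothed score at least $1-2p_{\min}$ at $x$ and class 2 has smoothed score at least $1-2p_{\min}$ at $x'$. A flip bounds the true robust radius at $x$. It therefore limits every sound certificate, even one with full knowledge of $g$ and $\sigma$.

**Theorem 4.** *Let $m=d-1$ and $u=\sqrt{2\log(4/p_{\min})}$. Suppose that $0<r\le u$, $0<\varepsilon\le1$, and*
$$\sqrt m\,\varepsilon r^2\ge128u^3.\tag{6}$$
*Then there is an $(\varepsilon/r)$-Lipschitz map $\sigma\colon\mathbb R^d\to[1,1+\varepsilon]$ for which diffusion smoothing flips within distance $3r$. In particular:*

*(a) If $K>0$ and $\sqrt m\ge128\max\{1/K,K^2u^3\}$, then some $K$-Lipschitz $\sigma$ with values in $[1,2]$ gives a flip within distance $16u\,(K\sqrt m)^{-1/3}$.*

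*(b) If $\sqrt m\ge128u$, then some $\sigma$ with values in $[1,2]$ gives a flip within distance $34u^{3/2}m^{-1/4}$.*

The same product $\sqrt d\,\varepsilon r^2$ appears in (4) and (6). In these examples $D=O(d)$, and the margin $z$ at $x$ is at least $\Phi^{-1}(1-2p_{\min})$, which is at least an absolute constant times $u$. Hence each radius in Theorem 3 is within an absolute constant of the true robust radius in the corresponding example, uniformly in $d$, $K$, and $p_{\min}$ over the stated ranges. Likewise, (5) is optimal up to an absolute constant in the range of (a).

The next result shows that the improvement needs both many steps and isotropy.

**Theorem 5.** *Let $K>0$.*

*(a) Let $m=d-1$ and $u=\sqrt{2\log(2N/p_{\min})}$. If $\sqrt m\ge100uN$ and $K^2m\ge4N$, then there is a $K$-Lipschitz $\sigma\colon\mathbb R^d\to[1,2]$ for which the $N$-step scheme (1) flips within distance $10u/(K\sqrt m)$.*

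*(b) For all $d$ sufficiently large in terms of $K$ and $p_{\min}$, there are $K$-Lipschitz maps $\sigma_1,\dots,\sigma_d\colon\mathbb R^d\to[1,2]$ such that smoothing with the time-one solution of*
$$dX_t=\operatorname{diag}(\sigma_1(X_t),\dots,\sigma_d(X_t))\,dB_t$$
*flips within distance $C\sqrt{\log d}/(K\sqrt d)$, where $C$ is an absolute constant.*

For $N=1$, part (a) is the obstruction found in [7], and it shows that the order $\sqrt d$ in Theorem 1 is correct. For fixed $K$ and $p_{\min}$, part (a) extends this obstruction to all $N=o(\sqrt{d/\log d})$. Part (b) concerns the anisotropic variances proposed as future work in [5].

Table 1 compares the two Lipschitz constants at the values $\mathrm{Lip}(\sigma)=0.5$ and $p_{\min}=10^{-7}$ used in [5].

**Table 1:** Lipschitz constants multiplied by $\sigma_{\min}$, with $\kappa=2$. The middle column uses the Wilson–Hilferty approximation $R(p)\approx\sqrt{d/2}+\Phi^{-1}(1-p)/3$.

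| Dimension $d$ | One step (Theorem 1) | Diffusion (Theorem 2) |
|---|---|---|
| 784 | ≈ 22.5 | 14.3 |
| 3,072 | ≈ 42 | 17.7 |
| 150,528 | ≈ 277 | 32.9 |

The two schemes produce different scores, so the table does not compare certified accuracies. We have not run experiments.

## 5 Conclusions and future work

Evaluating a bounded Lipschitz standard deviation network along the noise path reduces the worst-case loss in certified radius from $\sqrt d$ to $d^{1/6}$, and no further. Without a continuity assumption, the sharp loss is $d^{1/4}$. Both upper bounds rest on a time-regularity estimate that uses no smoothness of $\sigma$.

We have not determined how many network evaluations are needed to attain these rates. Theorem 5(a) applies to the Euler scheme, and other discretizations may be much cheaper. It also remains open whether the factor $\log(3\kappa)$ in $D$ is necessary, and how nonzero means affect the exponents.

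## A Proofs

*Proof of Lemma 1.* The function $\ell$ satisfies $2a\,\partial_t\ell=Q$, where $Q=\Delta\ell+|\nabla\ell|^2$. Put $\psi=t\,\partial_t\ell$ and $\chi=t^2\partial_t^2\ell$. Since $a$ does not depend on $t$,
$$2a\,\partial_t\chi=2t\,\partial_tQ+t^2\partial_t^2Q=2\Delta\psi+4\nabla\ell\cdot\nabla\psi+\Delta\chi+2\nabla\ell\cdot\nabla\chi+2|\nabla\psi|^2.$$
Write $\xi=\nabla H$ and $\beta=\nabla\psi$. Using $H=2\ell-\chi/2$ and $\nabla\chi=4\nabla\ell-2\xi$, we obtain
$$\begin{aligned}2a\,\partial_tH&=\Delta(H-\psi)-2|\nabla\ell|^2+2\nabla\ell\cdot(\xi-\beta)-|\beta|^2\\&\le\operatorname{div}(\xi-\beta)+\tfrac12|\xi-\beta|^2-|\beta|^2.\end{aligned}$$

Let $w=\exp(-|y|^2/(2(3-t)))$ and $\zeta=\nabla\log w$. Since $a\ge1$,
$$2a\,\partial_t\log w=-a|\zeta|^2\le-|\zeta|^2.$$
By regularity, $\ell$ and each of its derivatives are bounded on $\mathbb R^d\times[0,1]$, while $w$ has Gaussian decay. We may therefore differentiate under the integral and integrate by parts:
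$$\begin{aligned}2\frac d{dt}\int e^Hw\,a\,dy&\le\int e^Hw\Big[-(\xi-\beta)\cdot(\xi+\zeta)+\tfrac12|\xi-\beta|^2-|\beta|^2-|\zeta|^2\Big]dy\\&=-\frac12\int e^Hw\Big[|\xi+\zeta|^2+|\beta-\zeta|^2\Big]dy\le0.\qquad\square\end{aligned}$$

*Proof of Lemma 2.* Multiplying $\sigma$ by a constant rescales time. Dilating space rescales $\sigma_{\min}$ and $\sigma_{\max}$ by the same factor. Neither operation changes $\kappa$ or the value of $t^2\partial_t^2\ell$ at corresponding points. After a translation, we may thus assume $t=2$, $\sigma_{\max}=1$, and $x=0$. Then $1\le a\le\kappa^2$.

*Step 1: a kernel bound.* The Euclidean logarithmic Sobolev inequality [19] states that, for $f\in H^1(\mathbb R^d)$ with $\|f\|_2=1$,
$$\int f^2\log f^2\le\frac d2\log\Big(\frac{2}{\pi ed}\|\nabla f\|_2^2\Big).$$
By Jensen's inequality the left side is at least $-2\log\|f\|_1$. Homogeneity then gives Nash's inequality
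$$\|f\|_2^{2+4/d}\le\frac2{\pi ed}\|\nabla f\|_2^2\,\|f\|_1^{4/d}.$$

The Markov semigroup $P_tf(y)=\mathbb Ef(X_t^y)$ has generator $\Delta/(2a)$ and is symmetric on $L^2(a\,dy)$. Let $f\ge0$ be smooth and compactly supported with $\int fa=1$, and put $E(t)=\int(P_tf)^2a$. Then $\int P_tf\le1$ and $\int(P_tf)^2\ge E/\kappa^2$, so
$$E'=-\int|\nabla P_tf|^2\le-cE^{1+2/d},\qquad c=\frac{\pi ed}{2}\,\kappa^{-2-4/d}.$$
Integrating gives $E(1/2)\le(d/c)^{d/2}$. By symmetry, with operator norms taken with respect to $a\,dy$,
$$\|P_1\|_{1\to\infty}\le\|P_{1/2}\|_{1\to2}^2\le(d/c)^{d/2}.$$
Since $P_1f$ is continuous for the test functions above, the bound holds at the point $0$. It follows that, for every Borel $f\ge0$,
$$\mathbb Ef(X_1^0)\le\kappa^{d+2}\Big(\frac2{\pi e}\Big)^{d/2}\int f\,a\,dy.\tag{7}$$

*Step 2: from the integral to a point.* The function
$$\Psi(v_0,v_1,v_2)=v_0\exp\Big(\frac14\Big(\frac{v_1^2}{v_0^2}-\frac{v_2}{v_0}\Big)\Big)$$
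is convex on $\{v_0>0\}$, because it is the perspective of the convex function $\exp((v_1^2-v_2)/4)$. Moreover,
$$\Psi(U,\partial_tU,\partial_t^2U)=\exp\big(\ell-\tfrac14\partial_t^2\ell\big),$$
which equals $e^{H/2}$ at time $1$.

Write $X=X_1^0$. The semigroup property gives $\partial_t^jU(0,2)=\mathbb E\,\partial_t^jU(X,1)$ for $j=0,1,2$. By the Jensen and Cauchy–Schwarz inequalities,
$$\exp\big(2\ell-\tfrac12\partial_t^2\ell\big)(0,2)\le\big(\mathbb Ee^{H(X,1)/2}\big)^2\le\mathbb E\big[e^{H(X,1)-|X|^2/4}\big]\ \mathbb E\big[e^{|X|^2/4}\big].$$

For the first factor, Lemma 1 and $e^{H(\cdot,0)}=g_i^2\le1$ give
$$\int e^{H(y,1)-|y|^2/4}a(y)\,dy\le\kappa^2(6\pi)^{d/2},$$
and we apply (7). For the second factor, $T_1\le1$ and $e^{|W_s|^2/4}$ is a submartingale on $[0,1]$. Optional stopping bounds this factor by $\mathbb Ee^{|W_1|^2/4}=2^{d/2}$.

The product is at most $\kappa^{d+4}(24/e)^{d/2}\le(3\kappa)^{d+4}$. Therefore
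$$4\,\partial_t^2\ell(0,2)\ge16\,\ell(0,2)-8(d+4)\log(3\kappa)\ge-8D.\qquad\square$$

*Proof of Lemma 3.* Fix $(x,t)$. Replacing $g_i$ by $1-g_i$ if necessary, we may assume $U(x,t)=\Phi(-z)$ with $z\ge0$. Let $f(s)=\ell(x,ts)$ and $\lambda=-f(1)\in(0,D/2]$.

By Lemma 2, $f''\ge-16D$ on $[3/4,5/4]$. Hence, for $|h|\le1/4$,
$$0\ge f(1+h)\ge-\lambda+hf'(1)-8Dh^2.$$
The choices $h=\pm\sqrt{\lambda/(8D)}$ are admissible and give $|f'(1)|\le2\sqrt{8D\lambda}\le6\sqrt{D\lambda}$.

The Gaussian hazard rate $\eta(s)=\phi(s)/\Phi(-s)$ is increasing and satisfies $\eta(z)\ge\max\{z,\sqrt{2/\pi}\}$. Thus
$$\lambda=\log2+\int_0^z\eta(s)\,ds\le\Big(\frac\pi2\log2+1\Big)\eta(z)^2\le\frac94\eta(z)^2.$$
We conclude that $|t\,\partial_t\Phi^{-1}(U)|=|f'(1)|/\eta(z)\le9\sqrt D$. $\square$

*Proof of Theorem 2.* We may assume $x\ne x'$. For $b\ge0$, put $\Gamma_b(p)=\Phi(\Phi^{-1}(p)+b)$. This function is increasing and concave, since its derivative is $\exp(-b\,\Phi^{-1}(p)-b^2/2)$.

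*Step 1: regular pairs.* Fix $\theta\in(0,1)$ and let $\tau=\theta\sigma_{\min}^2$. For a continuous path $w\colon[0,\tau]\to\mathbb R^d$, define
$$F_x(w)=U\Big(x+w_\tau,\ 1-\int_0^\tau a(x+w_s)\,ds\Big).$$
The time argument is at least $1-\theta$. By Itô's formula and $2a\,\partial_tU=\Delta U$, the process $U(x+W_s,1-A_s)$ is a bounded martingale on $[0,\tau]$. Hence $\overline g_i(x)=\mathbb EF_x(W)$, and likewise for $x'$.

Let $h_s=(x'-x)s/\tau$. The paths $x+w$ and $x'+w-h$ have the same endpoint and stay within distance $|x-x'|$ of each other. At two points this close, the values of $a$ differ by at most
$$\min\big\{2\omega_\sigma(|x-x'|)\,\sigma_{\min}^{-3},\ \sigma_{\min}^{-2}\big\}=2\varepsilon\,\sigma_{\min}^{-2}.$$
So $F_x(w)$ and $F_{x'}(w-h)$ evaluate $U$ at the same point, at two times whose logarithms differ by at most $2\varepsilon\theta/(1-\theta)$. Lemma 3 gives
$$F_{x'}(w-h)\le\Gamma_b(F_x(w)),\qquad b=\frac{18\sqrt D\,\varepsilon\theta}{1-\theta}.$$
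By concavity, $\mathbb EF_{x'}(W-h)\le\Gamma_b(\overline g_i(x))$.

The shift $h$ has Cameron–Martin norm $c=|x-x'|/\sqrt\tau=\rho/\sqrt\theta$. The log-likelihood ratio of the law of $W$ to that of $W-h$ therefore has distribution $\mathcal N(c^2/2,c^2)$ under the first law and $\mathcal N(-c^2/2,c^2)$ under the second. The Neyman–Pearson lemma yields
$$\overline g_i(x')=\mathbb EF_{x'}(W)\le\Gamma_c\big(\mathbb EF_{x'}(W-h)\big)\le\Gamma_{b+c}(\overline g_i(x)).$$

Take $\theta=(1+s)^{-2}$ with $s>0$. Then
$$b+c\le\rho(1+s)+\frac{18\sqrt D\,\varepsilon}{s^2}.$$
If $\varepsilon=0$, let $s\downarrow0$. Otherwise choose $s=(36\sqrt D\,\varepsilon/\rho)^{1/3}$, which gives
$$b+c\le\rho+\tfrac32\big(36\sqrt D\,\varepsilon\rho^2\big)^{1/3}\le\rho+5\big(\sqrt D\,\varepsilon\rho^2\big)^{1/3}.$$
Exchanging $x$ and $x'$ proves (4) for regular pairs.

*Step 2: general pairs.* Suppose first that $g$ is continuous. Let $\pi_k\colon\mathbb R^d\to[-k,k]^d$ fold each coordinate by repeated reflection. This map is $1$-Lipschitz, periodic, and the identity on the cube. Let $\sigma^{(k)}$ and $g^{(k)}$ be standard mollifications of $\sigma\circ\pi_k$ and $g\circ\pi_k$ at scale $1/k$.

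These pairs are regular with the same $\sigma_{\min}$, $\sigma_{\max}$, and $p_{\min}$, and $\omega_{\sigma^{(k)}}\le\omega_\sigma$. Also, $\sigma^{(k)}\to\sigma$ almost everywhere and $g^{(k)}\to g$ locally uniformly.

A Brownian path almost surely spends zero time in a given null set. The clocks (2) therefore converge almost surely, uniformly on $[0,\sigma_{\max}^2]$. Their slopes are bounded below, so the times $T_1$ and the endpoints $X_1^x$ converge as well. Bounded convergence carries (4) to the limit.

For Borel $g_i$, approximate it by continuous functions with values in $[p_{\min},1-p_{\min}]$, in $L^1$ of the sum of the laws of $X_1^x$ and $X_1^{x'}$. Finally, (5) follows from (4) and $\varepsilon\le\mathrm{Lip}(\sigma)\rho$. $\square$

*Proof of Theorem 3.* It suffices to show that every $\Phi^{-1}\circ\overline g_i$ changes by less than $z$ between $x$ and $x+\delta$. In case (a), this is immediate from (5).

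In case (b), we have $z\le\Phi^{-1}(1-p_{\min})\le\sqrt{2\log(1/p_{\min})}\le\sqrt D$. Hence
$$\rho<\frac{z^{3/2}}{10D^{1/4}}\le\frac z{10}.$$
Since $\varepsilon\le1/2$, the right side of (4) is at most $z/10+5z/200^{1/3}<z$. $\square$

The lower bounds use the following standard estimates.

**Lemma 4.** *Let $V_s$ be the norm of a standard Brownian motion in $\mathbb R^m$, with $m\ge4$. For $t>0$ and $u\ge1$:*

*(i) $\mathbb P\big(\sup_{s\le t}V_s\ge\sqrt t(\sqrt m+u)\big)\le e^{-u^2/2}$;*

*(ii) $\mathbb P\big(\inf_{s\ge t}V_s\le\sqrt t(\sqrt m-3u)\big)\le2e^{-u^2/2}$;*

*(iii) $\mathbb P\big(|V_t-\sqrt{mt}|\ge2u\sqrt t\big)\le2e^{-u^2/2}$.*

*Proof.* By scaling, take $t=1$. Gaussian concentration gives $\mathbb Ee^{\lambda(V_1-\mathbb EV_1)}\le e^{\lambda^2/2}$ for all real $\lambda$, and $\sqrt m-1\le\mathbb EV_1\le\sqrt m$. These facts imply (iii). Combined with Doob's inequality for the submartingale $e^{uV_s}$, they also imply (i).

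For (ii), we may assume $3u<\sqrt m$. Except with probability $e^{-u^2/2}$, we have $V_1\ge\sqrt m-2u$. From such a point, the probability of ever hitting the ball of radius $\sqrt m-3u$ is at most
$$\Big(\frac{\sqrt m-3u}{\sqrt m-2u}\Big)^{m-2}\le e^{-u(m-2)/\sqrt m}\le e^{-u^2/2}.\qquad\square$$

We also use that a scalar Brownian motion exceeds $u\sqrt t$ before time $t$ with probability at most $e^{-u^2/2}$.

To exhibit a flip, it suffices to find a set $S$ that has probability at least $1-p_{\min}$ from $x$ and at most $p_{\min}$ from $x'$. We then take $g_1=p_{\min}+(1-2p_{\min})\mathbf 1_S$ and $g_2=1-g_1$.

*Proof of Theorem 4.* The hypotheses imply $\sqrt m\ge128u$. Write $y=(y_1,\bar y)\in\mathbb R\times\mathbb R^m$, and correspondingly $W=(W^{(1)},\bar W)$ and $V_s=|\bar W_s|$. Set $\tau=r^2/u^2\le1$ and
$$\mathcal C=\Big\{y:\ y_1\ge r,\ |\bar y|\le\tfrac12\sqrt{m\tau}\Big\},\qquad\sigma(y)=1+\varepsilon\max\Big\{0,\ 1-\frac{\operatorname{dist}(y,\mathcal C)}r\Big\}.$$
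This map is $(\varepsilon/r)$-Lipschitz with values in $[1,1+\varepsilon]$. Let
$$x=-re_1,\qquad x'=2re_1,\qquad S=\{y:|\bar y|\le\sqrt m+u\}.$$

*Starting from $x$.* By Lemma 4, the following hold simultaneously except with probability $4e^{-u^2/2}=p_{\min}$:
$$\sup_{s\le\tau}W_s^{(1)}\le r,\qquad\inf_{s\ge\tau}V_s>\sqrt\tau(\sqrt m-3u),\qquad V_1\le\sqrt m+u.$$
Up to time $\tau$, the first coordinate of $x+W_s$ is nonpositive. After time $\tau$, we have $V_s\ge\frac12\sqrt{m\tau}+r$, because $r=u\sqrt\tau$ and $\sqrt m\ge8u$. The path therefore stays at distance at least $r$ from $\mathcal C$, so $\sigma=1$ along it. Hence $T_1=1$ and $X_1^x\in S$.

*Starting from $x'$.* Put $\gamma=\varepsilon\tau/8$, so that $\gamma\sqrt m\ge16u$ by (6). Except with probability $p_{\min}$,
$$\inf_{s\le\tau}W_s^{(1)}\ge-r,\qquad\sup_{s\le\tau/6}V_s\le\sqrt{\tau/6}\,(\sqrt m+u),\qquad\inf_{s\ge1+\gamma}V_s>\sqrt{1+\gamma}\,(\sqrt m-3u).$$
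The first two events keep $x'+W_s$ in $\mathcal C$ for $s\le\tau/6$. On $\mathcal C$ we have $a=(1+\varepsilon)^{-2}\le1-3\varepsilon/4$, and everywhere $a\le1$. Since $T_1\ge1\ge\tau/6$, it follows that $1=A_{T_1}\le T_1-\gamma$.

Now use $\sqrt{1+\gamma}\ge1+\frac25\gamma$ and $\sqrt m-3u\ge\frac58\sqrt m$ in the third event:
$$V_{T_1}>\sqrt m-3u+\tfrac14\gamma\sqrt m\ge\sqrt m+u.$$
Hence $X_1^{x'}\notin S$, and the scheme flips within distance $3r$.

For (a), take $r=u\,(128/(K\sqrt m))^{1/3}$ and $\varepsilon=Kr$. For (b), take $\varepsilon=1$ and $r=\sqrt{128}\,u^{3/2}m^{-1/4}$. In both cases (6) is an equality, and the stated conditions ensure $r\le u$ and $\varepsilon\le1$. $\square$

*Proof of Theorem 5.* **(a)** Keep the coordinates of the previous proof. Let $\varepsilon=10u/\sqrt m\le1/10$, $x=0$, and $x'=(\varepsilon/K)e_1$. For $1\le k\le N$, define the shells
$$S_k=\Big\{y:\ \big||\bar y|-\sqrt{mk/N}\big|\le2u\sqrt{k/N}\Big\},\qquad S_k'=(1+\varepsilon)S_k.$$
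The radial gap from $S_k$ to $S_k'$ is
$$\sqrt{k/N}\,\big[(1+\varepsilon)(\sqrt m-2u)-(\sqrt m+2u)\big]\ge5u/\sqrt N.$$
Since $\sqrt{1+1/k}\ge1+2/(5N)$ and $\sqrt m\ge100uN$, the gap from $S_k'$ to $S_{k+1}$ is
$$\sqrt{k/N}\,\big[\sqrt{1+1/k}\,(\sqrt m-2u)-(1+\varepsilon)(\sqrt m+2u)\big]\ge5u/\sqrt N.$$
Every shell is also at distance at least $5u/\sqrt N$ from the axis containing $x$ and $x'$. The hypothesis $K^2m\ge4N$ says that $5u/\sqrt N\ge\varepsilon/K$. Consequently the sets
$$\mathcal F=\{x\}\cup\bigcup_kS_k,\qquad\mathcal F'=\{x'\}\cup\bigcup_kS_k'$$
are at distance at least $\varepsilon/K$. The $K$-Lipschitz map $\sigma=1+\min\{\varepsilon,K\operatorname{dist}(\cdot,\mathcal F)\}$ equals $1$ on $\mathcal F$ and $1+\varepsilon$ on $\mathcal F'$.

By Lemma 4(iii), $W_{k/N}\in S_k$ for all $k$, except with probability $2Ne^{-u^2/2}=p_{\min}$. On this event, induction on $k$ shows that the chain from $x$ is $x+W_{k/N}\in S_k$, and the chain from $x'$ is $x'+(1+\varepsilon)W_{k/N}\in S_k'$. Taking $S=S_N$ gives the flip.

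**(b)** Let $m=\lfloor(d-1)/2\rfloor$ and write $y=(y_1,y',y'')\in\mathbb R\times\mathbb R^m\times\mathbb R^m$. If $d$ is even, give the remaining coordinate standard deviation $1$ and ignore it. Set
$$u=2\sqrt{\log m},\qquad\varepsilon=\frac{16u}{\sqrt m},\qquad r=\frac{2\varepsilon}K,\qquad J(y)=y_1+|y'|-|y''|.$$
For large $d$, we have $\varepsilon\le1/2$. Use standard deviation $1$ on $y_1$ and $1+\varepsilon$ on the block $y''$. On the block $y'$, use
$$1+\varepsilon+\varepsilon\max\{-1,\min\{1,J(y)/r\}\}.$$
Since $J$ is $\sqrt3$-Lipschitz, all of these maps are $K$-Lipschitz with values in $[1,2]$.

Let $V'$ and $V''$ be the norms of the two blocks of $B$. Put $t_j=(1+m^{-1/2})^{-2j}$, and let $j_*=O(\sqrt m\log m)$ be the first index with $t_{j_*}\le m^{-3}$. Apply Lemma 4(i)–(ii) to $V'$ and $V''$, and the scalar maximal inequality to $\pm B^{(1)}$, at the times $t_0,\dots,t_{j_*}$. The total failure probability is $O(j_*m^{-2})$, which is at most $p_{\min}$ for large $d$.

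Outside the failure event, comparison with the two adjacent grid times gives, for $t_{j_*}\le t\le1$,
$$|B_t^{(1)}|\le2u\sqrt t,\qquad|V_t'-\sqrt{mt}|\le4u\sqrt t,\qquad|V_t''-\sqrt{mt}|\le4u\sqrt t.$$
For $t\le t_{j_*}$, each of $|B^{(1)}_t|$, $V'_t$, and $V''_t$ is $O(1/m)=o(r)$.

Start at $x=3re_1$, and consider the process whose standard deviation on the block $y'$ is frozen at $1+2\varepsilon$. Along it,
$$J=3r+B_t^{(1)}+(1+2\varepsilon)V_t'-(1+\varepsilon)V_t''.$$
For $t\ge t_{j_*}$, this is at least $3r+\sqrt t(\varepsilon\sqrt m-16u)=3r$. For smaller $t$, it is at least $2r$. The frozen process thus stays in $\{J>r\}$, where the true coefficients equal the frozen ones. It therefore coincides with $X$ on $[0,1]$.

Start instead at $x'=-3re_1$ and freeze that standard deviation at $1$. The same estimates give
$$J=-3r+B_t^{(1)}+V_t'-(1+\varepsilon)V_t''\le-2r\qquad\text{on }[0,1],$$
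so this frozen process also coincides with the true solution. Taking $S=\{J>0\}$ gives a flip within distance $6r=384\sqrt{\log m}/(K\sqrt m)$. $\square$
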